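# A short convergence proof for iterative data-driven inference of nonlinearity measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin and Allgöwer proposed an iterative sampling scheme that bounds the distance between an unknown nonlinear system and a linear model, and showed that the bounds converge to the true distance. In this paper, we give a short direct proof of their theorem in its original setting: a known Lipschitz constant, noise-free samples, a box of inputs with small inputs excluded, and a linear model fixed at initialization. The proof rests on one observation: every division of a hyperrectangle reduces the sum of its edge lengths by a fixed factor. It covers both the exact and the relaxed local inference and yields an explicit error bound.

## I. Introduction

A controller designed for a linear model can be certified for a nonlinear plant if the gain of the model error is known. Nonlinearity measures [2] quantify this gain, and [3] and [4] bound such system properties from input-output samples. To reduce the number of experiments, Martin and Allgöwer [1] combine the Lipschitz envelopes of [5] with a branch-and-bound scheme. Their main result [1, Theorem 8] is the convergence of this scheme in the absence of noise.

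The proof in [1] is by contradiction. It uses the monotonicity of the bounds, passes to a limit set of the worst-case inputs, and requires the distances to both local samples to become small on that set. This last property is attributed to the division and sampling rules without an estimate. We know of no other proof for this scheme, but there are standard routes for branch-and-bound methods in general. For division at the midpoint, [6] bounds the aspect ratios of all rectangles, finds one of small volume, converts volume into diameter, and returns to the iteration in which its parent was selected. The theory in [7] works with infinite nested sequences of sets and requires exhaustive division and consistent bounds along them. A recent data-driven instance is [8].

In this paper, we track a single number, the sum of the edge lengths of a hyperrectangle. It bounds the diameter, and since it is additive, its contraction is immediate even for the off-centre divisions of [1]. Counting the nodes of a binary tree and applying the triangle inequality then finish the proof. No limit set, subsequence, monotonicity, aspect ratio or volume estimate is needed, and only one local sample has to be close. We also replace the geometric derivation of the relaxation [1, Theorem 5] by a short calculation, so that no result of [1] is assumed.

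The ingredients have precedents. Deducing convergence from the shrinking of the selected boxes is classical in interval optimization [9]. A fixed contraction factor for the Euclidean radius is used in [10] for breadth-first search with midpoint division. Nodes are counted by depth in [11], where the decay of diameters is an assumption. Enclosing an intersection of balls by a convex combination of their defining inequalities is the method of [12]. Our contribution is to reduce the theorem of [1] to these few elementary steps.

Section II states the setting, and Section III treats the output sets determined by two samples. Section IV recalls the scheme and proves its convergence. An example in Section V shows why the limit refers to the fixed linear model.

## II. Problem setup and the nonlinearity measure

Consider an unknown mapping $N:\mathcal U\to\mathcal Y$, where $\mathcal U,\mathcal Y\subset\mathbb R^n$ and $\mathcal Y$ is compact. The inputs are linear combinations of $\mu$ orthonormal signals whose amplitudes range over compact intervals of positive length. Passing from an input to its amplitudes preserves the Euclidean norm $\|\cdot\|$ and all distances. Hence, we identify $\mathcal U$ with a hyperrectangle in $\mathbb R^\mu$.

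Fix $\epsilon>0$ and write $H^\epsilon=\{u\in H:\|u\|\ge\epsilon\}$ for $H\subseteq\mathcal U$. We suppose that $\mathcal U^\epsilon$ is nonempty.

**Definition 1 (AE-NLM).** The additive error nonlinearity measure of $N$ with respect to a linear model $G$ is

$$
\Phi=\max_{u\in\mathcal U^\epsilon}\varphi(u),\qquad \varphi(u)=\frac{\|N(u)-G(u)\|}{\|u\|}.
$$

This is the limit $\Phi^{\mathcal U,G}_{\mathrm{AE}}$ in [1, Theorem 8]. The maximum exists under the following standing assumption.

**Assumption 2 (Lipschitz continuity and exact data).** A constant $L>0$ is known with $\|N(u)-N(u')\|\le L\|u-u'\|$ for all $u,u'\in\mathcal U$. Every sample $(u_i,y_i)$ satisfies $y_i=N(u_i)$.

## III. Data-based output sets for Lipschitz mappings

In this section, we describe what two samples $(u_1,y_1)$ and $(u_2,y_2)$ reveal about the output for an input $u\in\mathcal U$. Let $B(c,\rho)$ denote the closed ball with centre $c$ and radius $\rho$, and put

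$$
r=\|y_1-y_2\|,\qquad r_1=L\|u-u_1\|,\qquad r_2=L\|u-u_2\|.
$$

**Definition 3 (Output sets).** The *exact output set* is

$$
Y(u)=\mathcal Y\cap B(y_1,r_1)\cap B(y_2,r_2).
$$

If $r>0$ and $|r_1^2-r_2^2|\le r^2$, then the *relaxed output set* is $R(u)=B(M,d)$, where

$$
d=\frac{1}{2r}\sqrt{\big(r^2-(r_2-r_1)^2\big)\big((r_1+r_2)^2-r^2\big)},\qquad
M=y_2+\sqrt{r_2^2-d^2}\;\frac{y_1-y_2}{r}. \tag{1}
$$

Otherwise, $R(u)$ is the smaller of the balls $B(y_1,r_1)$ and $B(y_2,r_2)$.

These are the balls underlying [1, Theorem 5]. The formulas there are undefined if $r=0$ and $r_1=r_2$. In that case, the two balls coincide and $R(u)$ equals both.

**Lemma 4.** Under Assumption 2, the ball $R(u)$ is well defined, its radius is at most $\min\{r_1,r_2\}$, and

$$
N(u)\in Y(u)\subseteq R(u).
$$

*Proof.* Assumption 2 gives $N(u)\in Y(u)$. The other claims need proof only in case (1). There, set

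$$
t=\frac{r^2+r_2^2-r_1^2}{2r^2}\in[0,1],\qquad c=ty_1+(1-t)y_2,
$$

$$
D=r_2^2-t^2r^2=r_1^2-(1-t)^2r^2 .
$$

Expanding the squares shows that every $y\in Y(u)$ satisfies

$$
\begin{aligned}
\|y-c\|^2&=t\|y-y_1\|^2+(1-t)\|y-y_2\|^2-t(1-t)r^2\\
&\le t\,r_1^2+(1-t)\,r_2^2-t(1-t)r^2=D .
\end{aligned}
$$

Taking $y=N(u)$ gives $D\ge0$. The first radicand in (1) equals $4r^2r_2^2-(r^2+r_2^2-r_1^2)^2=4r^2D$. Thus, $d=\sqrt D\le\min\{r_1,r_2\}$ and $\sqrt{r_2^2-d^2}=tr$, so that $M=c$ and $Y(u)\subseteq B(M,d)$. ∎

## IV. Convergence of the data-driven inference

In this section, we first recall the local inferences and the iterative scheme of [1]. We then prove the convergence theorem.

### A. Local inferences of the AE-NLM

A *cell* is a closed axis-parallel hyperrectangle $H\subseteq\mathcal U$ with nonempty interior.

**Definition 5 (Local inference).** Given a cell $H$, form the output sets from two available samples whose inputs are closest to $H$, with $u_1$ a closest one. Let $S=Y$ (exact version) or $S=R$ (relaxed version). The local inference is

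$$
\lambda(H)=\max_{u\in H^\epsilon,\ y\in S(u)}\frac{\|y-G(u)\|}{\|u\|}, \tag{2}
$$

and a maximizing $u$ is a *worst-case input*. If $H^\epsilon$ is empty, then $\lambda(H)=-\infty$.

The maximum is taken over a compact set. For $S=R$, this holds because the centre and radius of $R(u)$ are continuous in $u$: the two cases of Definition 3 agree at $t\in\{0,1\}$.

For $S=Y$, (2) is the local inference [1, (6)]. For $S=R$, it is the relaxation [1, (7)], since the largest distance from $G(u)$ to a point of $B(c,\rho)$ is $\|c-G(u)\|+\rho$. In particular, the inclusion in Lemma 4 proves [1, Theorem 5], which says that the relaxed inference bounds the exact one.

### B. The iterative scheme and its convergence

**Algorithm 6 (Iterative scheme [1, Algorithm 7]).** Fix $\alpha>0$ and one version of the local inference.

1. Start from at least two samples, a linear model $G$, and a partition of $\mathcal U$ into $h$ cells. For each cell, compute (2) and store the value $b(H)=\lambda(H)$. Set $k=0$.
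2. Select a cell $H_k$ of the current partition with the largest stored value. Record $\Phi(k)=b(H_k)$ and the worst-case input $u^*(k)$ of $H_k$.
3. Divide $H_k$ into two *children* by a hyperplane orthogonal to a longest edge and passing through a point $s_k$. Take $s_k=u^*(k)$ if the resulting volume ratio is greater than $1/\alpha$ and less than $\alpha$. Otherwise, let $s_k$ be the centre of $H_k$.
4. Add the sample $(s_k,N(s_k))$.
5. For each child $H$, compute (2) and store the *saturated* value $b(H)=\min\{\lambda(H),b(H_k)\}$.
6. Replace $H_k$ by its children, increase $k$ by one, and return to step 2.

Each local inference is computed once, when its cell is created. Ties may be broken arbitrarily. In [1], the model $G$ is fitted to the initial samples, but its origin plays no role below.

Let $w(H)$ be the sum of the $\mu$ edge lengths of a cell $H$, so that $\operatorname{diam}H\le w(H)$, and put

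$$
q=1-\frac{1}{(2+\alpha)\mu}\in(0,1).
$$

**Theorem 7 (Convergence).** Let Assumption 2 hold, and let $\Phi$ be the AE-NLM with respect to the model $G$ from step 1. For both versions of the local inference, Algorithm 6 satisfies

$$
\lim_{k\to\infty}\Phi(k)=\Phi .
$$

More precisely, $\Phi(k)\ge\Phi$ for all $k$. For every integer $m\ge1$, all but at most $h(2^m-1)$ indices $k$ satisfy

$$
\Phi(k)\le\Phi+\frac{2L}{\epsilon}\,w(\mathcal U)\,q^m. \tag{3}
$$

*Proof.* A maximizer of $\varphi$ lies in some cell of the current partition, and hence in all ancestors of that cell. Since $N(u)\in S(u)$, each of these cells has local inference at least $\Phi$. The stored value is the minimum of these inferences, so $\Phi(k)\ge\Phi$.

When a cell $H$ is divided, the divided edge has length at least $w(H)/\mu$. Its two pieces are in the same ratio as the volumes of the children, so each piece is at least a fraction $1/(2+\alpha)$ of the edge. Each child $H'$ loses one piece and keeps all other edge lengths. Therefore,

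$$
w(H')\le q\,w(H). \tag{4}
$$

Call the number of ancestors of a cell its *depth*. At most $h(1+2+\dots+2^{m-1})=h(2^m-1)$ cells have depth less than $m$, and no cell is selected twice. It thus suffices to prove (3) when $H_k$ has depth at least $m$.

In that case, (4) gives $\operatorname{diam}H_k\le w(\mathcal U)q^m$. Moreover, $H_k$ contains the input sampled when its parent was divided, so its closest sample $u_1$ lies in $H_k$. Let $(u,y)$ with $u=u^*(k)$ attain $\lambda(H_k)$. By Lemma 4, $y$ and $N(u)$ lie in a common ball of radius at most $L\|u-u_1\|\le L\,w(\mathcal U)q^m$. Hence,

$$
\Phi(k)\le\frac{\|y-G(u)\|}{\|u\|}\le\varphi(u)+\frac{\|y-N(u)\|}{\epsilon}\le\varphi(u^*(k))+\frac{2L}{\epsilon}\,w(\mathcal U)\,q^m. \tag{5}
$$

Since $\varphi\le\Phi$ on $\mathcal U^\epsilon$, this proves (3). The limit follows from $q^m\to0$. ∎

**Remark 8 (Worst-case inputs).** The proof in [1] derives the convergence of the bounds from that of the worst-case inputs. Here, the latter is a by-product. Inequality (5) and $\Phi(k)\ge\Phi$ give $\varphi(u^*(k))\to\Phi$. Since $\varphi$ is continuous on the compact set $\mathcal U^\epsilon$, the distance from $u^*(k)$ to the set of its maximizers tends to zero.

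**Remark 9 (Saturation).** The proof remains valid if step 5 stores $b(H)=\lambda(H)$, or if the second sample in Definition 5 is chosen arbitrarily. With saturation, $\Phi(k)$ is non-increasing. Then (3) holds for every $k\ge h(2^m-1)$, because it holds for at least one of the indices $0,\dots,h(2^m-1)$. We do not claim that this rate is sharp.

## V. Example

The wording of [1, Theorem 8] refers to the left-hand side of [1, (3)], which contains an infimum over a model class $\mathcal G$. Its displayed limit, like Theorem 7, concerns $\mathcal G=\{G\}$, since the scheme never updates $G$. The following example shows that the theorem must be read in this way.

Take $n=\mu=1$, $\mathcal U=\mathcal Y=[0,1]$, $N(u)=u^2$, $L=2$ and $\epsilon=1/2$. The initial samples $(0,0)$ and $(1,1)$ are fitted exactly by $G(u)=u$. By Theorem 7,

$$
\Phi(k)\to\max_{1/2\le u\le1}|u-1|=\tfrac12,
$$

whereas the model $u\mapsto 3u/4$ attains the smaller value $1/4$.

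## VI. Conclusions

We proved the convergence theorem of [1] in its original setting, for both the exact and the relaxed local inference. The sum of the edge lengths contracts at each division, so all but finitely many selected cells are small. On a small cell that contains a sample, the local inference exceeds the true measure by at most a fixed multiple of the diameter. The same argument gives an explicit error bound and shows that convergence needs neither the saturation nor the proximity of the second sample.

## References

[1] T. Martin and F. Allgöwer. Iterative data-driven inference of nonlinearity measures via successive graph approximation. In Proc. 59th IEEE Conf. on Decision and Control, 2020. arXiv:2004.11746.

[2] F. Allgöwer. Definition and computation of a nonlinearity measure. In Proc. 3rd IFAC Nonlinear Control Systems Design Symp., pp. 257–262, 1995.

[3] J. M. Montenbruck and F. Allgöwer. Some problems arising in controller design from big data via input-output methods. In Proc. 55th IEEE Conf. on Decision and Control, pp. 6525–6530, 2016.

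[4] T. Martin and F. Allgöwer. Nonlinearity measures for data-driven system analysis and control. In Proc. 58th IEEE Conf. on Decision and Control, pp. 3605–3610, 2019.

[5] M. Milanese and C. Novara. Set membership identification of nonlinear systems. Automatica, 40(6):957–975, 2004.

[6] V. Balakrishnan, S. Boyd, and S. Balemi. Branch and bound algorithm for computing the minimum stability degree of parameter-dependent linear systems. Int. J. Robust and Nonlinear Control, 1(4):295–317, 1991.

[7] R. Horst and H. Tuy. Global Optimization: Deterministic Approaches. Springer, 3rd edition, 1996.

[8] D. Fasiku and W. Tang. A decomposition-based data-driven branch-and-bound approach for black-box global optimization. arXiv:2610.20539, 2026.

[9] H. Ratschek. Inclusion functions and global optimization. Mathematical Programming, 33:300–317, 1985.

[10] N. Dym. Quasi branch and bound for smooth global optimization. arXiv:2005.13728, 2020.

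[11] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In Advances in Neural Information Processing Systems 24, 2011.

[12] A. Beck. On the convexity of a class of quadratic mappings and its application to the problem of finding the smallest ball enclosing a given intersection of balls. J. Global Optimization, 39:113–126, 2007.
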